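# Spherical Sliced-Wasserstein Embeds in $L^p$ for Every Finite Order $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

On the real line, the quantile function turns the Wasserstein distance $W_p$ into an $L^p$ norm. On the circle, one must also optimize a shift for each pair of measures, and the spherical Sliced-Wasserstein discrepancy (SSW) inherits this optimization. We show that it can be removed at the cost of a constant factor. For every $1\le p<\infty$, we construct a bi-Lipschitz embedding into $L^p$ of $W_p$ on the circle, and hence of $SSW_p$ on $S^{d-1}$, with distortion depending only on $p$. Conversely, $SSW_p$ contains rescaled, almost isometric copies of all finite subsets of $L^p$, which determines the spaces $L^q$, $1\le q<\infty$, in which it embeds. We then show that simpler constructions fail. For $p>1$, every rule which cuts each measure separately has infinite distortion. For $1<p\le2$, every sliced distance with real-valued slices has distortion at least a power of $n$ on clouds of at most $n$ points.

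## 1 Introduction

Much of the appeal of sliced optimal transport (OT) comes from one identity: on the line, $W_p(\mu,\nu)$ is the $L^p$ distance between the quantile functions. Each measure can therefore be represented once by a vector, and methods designed for normed spaces apply.

Bonet et al. (2023) brought slicing to the sphere by projecting on great circles. There, the identity holds only after minimizing over a shift which depends on both measures. Their Proposition 1 finds this shift when $p=2$ and one measure is uniform. Díaz Martín et al. (2023) and Liu et al. (2024) used it to define the linearizations LCOT and LSSOT, which align every measure with a fixed reference. It is natural to ask how far this can go: is there a representation of individual measures which recovers all distances up to a constant factor?

For $p=1$, a positive answer follows from a classical formula (Cabrelli & Molter, 1995). For $p>1$, there are reasons for doubt. The quadratic Wasserstein space of the circle is not flat (Gomes et al., 2026). Quotients by shifts can have infinite distortion, even for a Hilbert space (Das & Rosendal, 2026). Over $\mathbb R^3$, $W_p$ does not embed in $L^p$ (Andoni et al., 2018). The closest positive results are bi-Hölder embeddings (Letrouit & Mérigot, 2026) and embeddings of point clouds or orbit spaces with bounds which grow with their size (Bate & Garcia-Pulido, 2022; Blum-Smith et al., 2025). For $p\ne2$, orthogonality and positive definite kernels are also unavailable.

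**Contributions.** We embed $W_p$ on the circle and $SSW_p$ in $L^p$ for every $1\le p<\infty$. The distortion does not depend on the dimension, and nothing is assumed about the measures (Theorem 1). We show that the target space is optimal (Theorem 2). We then rule out all rules for choosing a cut when $p>1$, including LCOT and LSSOT (Proposition 4), all real-valued slicings when $p>1$ (Theorem 3), and all maps which would serve three orders at once (Proposition 5). When $d\ge3$, the last two results concern orders at most $2$.

## 2 Background

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $p$ unless stated otherwise, and $A\asymp B$ if also $B\lesssim A$. A pseudo-distance $S$ has *distortion* at most $K$ with respect to $D$ if $D\le cS\le KD$ for some $c>0$. A map $\Phi$ to a normed space is *bi-Lipschitz* if $\|\Phi(\cdot)-\Phi(\cdot)\|$ has finite distortion.

### 2.1 Optimal transport on the circle

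We identify $S^1$ with $\mathbb R/\mathbb Z$. Let $\mathcal Q$ be the set of nondecreasing functions $Q:\mathbb R\to\mathbb R$ with $Q(t+1)=Q(t)+1$, and let $\tau_sQ=Q(\cdot+s)$. The quantile function of $\mu\in\mathcal P(S^1)$ extends to some $Q_\mu\in\mathcal Q$. For $p\ge1$, Delon et al. (2010) proved that
$$W_p(\mu,\nu)=\inf_{s\in\mathbb R}\|Q_\mu-\tau_sQ_\nu\|_p. \tag{1}$$
Norms of periodic functions, and integrals over periodic sets, are taken over one period. In terms of distribution functions, we also have (Cabrelli & Molter, 1995)
$$W_1(\mu,\nu)=\inf_{s\in\mathbb R}\|F_\mu-F_\nu-s\|_1. \tag{2}$$

### 2.2 Spherical Sliced-Wasserstein

Let $d\ge2$ and let $\sigma$ be the uniform probability on $\mathbb V_{d,2}=\{U\in\mathbb R^{d\times2}:U^TU=I_2\}$. With $P^U(x)=U^Tx/\|U^Tx\|_2$, Bonet et al. (2023) define
$$SSW_p^p(\mu,\nu)=\int W_p^p(P^U_\#\mu,P^U_\#\nu)\,\mathrm d\sigma(U).$$
By Fubini's theorem, $P^U_\#\mu$ is defined for almost every $U$ for any $\mu\in\mathcal P(S^{d-1})$, so we do not require densities. For $d=2$, $SSW_p=W_p$.

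## 3 An $L^p$ embedding of SSW

**Theorem 1.** *Let $1\le p<\infty$. There is $C_p<\infty$ such that, for every $d\ge2$, some map $\Phi$ from $\mathcal P(S^{d-1})$ to an $L^p$ space satisfies*
$$SSW_p(\mu,\nu)\le\|\Phi(\mu)-\Phi(\nu)\|_p\le C_p\,SSW_p(\mu,\nu)\qquad\text{for all }\mu,\nu.$$

The work lies in the case of the circle with $p>1$, which we assume in this section. We first change coordinates so that a shift subtracts the same number from a family of phases. We then record only differences of phases. Throughout, $Q,\tilde Q\in\mathcal Q$ are continuous, and a tilde marks objects built from $\tilde Q$. All proofs are in Appendix A.

### 3.1 Truncating the slope

A shift is expensive where $Q$ is steep, so we decompose $Q$ according to its slope. For $\lambda\ge1$, let $C_\lambda$ be the greatest convex minorant of $H_\lambda(t)=\int_0^t(\lambda u-Q(u))\,\mathrm du$, and set
$$T_\lambda Q(t)=\lambda t-C_\lambda'(t),\qquad O(\lambda)=\{H_\lambda>C_\lambda\}.$$
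The function $C'_\lambda$ is the isotonic regression of $\lambda t-Q(t)$, and part (b) below reflects its classical min-max formula (Robertson et al., 1988). Let $M$ be the uncentered Hardy–Littlewood maximal operator.

**Lemma 1.**

*(a) $O(\lambda)$ is open, periodic and different from $\mathbb R$. The function $T_\lambda Q$ belongs to $\mathcal Q$, is $\lambda$-Lipschitz, equals $Q$ outside $O(\lambda)$ and has slope $\lambda$ on $O(\lambda)$. The map $T_\lambda$ commutes with shifts.*

*(b) $|T_\lambda Q-T_\lambda\tilde Q|\le M(Q-\tilde Q)$ everywhere.*

*(c) $O(8\lambda)\subset O(\lambda)$. If $u$ is periodic and monotone on each component of $O(\lambda)$, then $\int_{O(8\lambda)}|u|^p\le\frac14\int_{O(\lambda)}|u|^p$.*

For integers $r\ge0$, let
$$\lambda_r=8^r,\qquad Q_r=T_{\lambda_r}Q,\qquad O_r=O(\lambda_r),\qquad y_r=Q_{r+1}-Q_r.$$
Since $Q_0\in\mathcal Q$ is $1$-Lipschitz, $Q_0(t)=t+\gamma$ for a constant $\gamma$. Set
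$$A_r=\|(Q_r-\tilde Q_r)\mathbb 1_{O_r\cup\tilde O_r}\|_p,\qquad B_r=\|y_r-\tilde y_r\|_p.$$

**Proposition 1.** *We have*
$$|\gamma-\tilde\gamma|^p+\sum_r(A_r^p+B_r^p)\lesssim\|Q-\tilde Q\|_p^p\lesssim|\gamma-\tilde\gamma|^p+\sum_rB_r^p.$$

This is a nonlinear analogue of the $L^p$ Pythagorean theorem for sparse families (see Hänninen & Hytönen, 2016). Here the two functions have different families of intervals.

### 3.2 Heights and phases

Let $\Omega=\{-1,0,1,\dots\}\times[0,1)$. We give it the measure $m$ equal to $\mathrm d\xi$ on level $-1$ and to $\lambda_r^{p-1}\mathrm d\xi$ on level $r\ge0$. Define
$$f(r,\xi)=\min\{t:Q_r(t)=\xi\},\qquad g(r,\xi)=\frac{y_r(f(r,\xi))}{\lambda_r}\qquad(r\ge0),$$
and $f=-\gamma$, $g=1$ on level $-1$. We call $f$ the *phase* and $h=|g|$ the *height*. Replacing $Q$ by $\tau_sQ$ leaves $g$ unchanged and replaces $f$ by $f-s$.

**Proposition 2.** *We have $h\le1$, $\|h\|_{L^p(m)}\lesssim1$ and*
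$$\big\|\,|g-\tilde g|+\min(h,|f-\tilde f|)\,\big\|_{L^p(m)}\asymp\min(1,\|Q-\tilde Q\|_p).$$

### 3.3 Removing the shift

We compare the phase of each point of $\Omega$ mostly with the phases of points of similar rank, when $\Omega$ is sorted by height. The rank itself is unstable, so we use the smoothed version
$$N(s)=\|\min(1,h/s)\|_{L^p(m)},\qquad V(\omega)=N(h(\omega)).$$
We give a pair of points the weight
$$w(\omega,\omega')=\frac{\min(V(\omega),V(\omega'))}{\max(V(\omega),V(\omega'))^2},$$
with $w=0$ if one of the two heights vanishes. Let $\kappa(a,t)\in L^p(\mathbb R)$ be the tent $u\mapsto a^{-1/p}(a-|u-t|)_+$, with $\kappa(0,t)=0$. Define $\Psi(h,f)\in L^p(\Omega\times\Omega\times\mathbb R)$ by
$$\Psi(h,f)(\omega,\omega')=w(\omega,\omega')\,\kappa\big(\min(h(\omega),h(\omega')),\,f(\omega)-f(\omega')\big).$$

**Proposition 3.** *We have*

*(a) $\|\Psi(h,\tilde f)-\Psi(\tilde h,\tilde f)\|_p\lesssim\|h-\tilde h\|_p$;*

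*(b) $\|\Psi(h,f)-\Psi(h,\tilde f)\|_p\asymp\inf_{c\in\mathbb R}\|\min(h,|f-\tilde f-c|)\|_p$.*

For $\mu$ with full support, we take $Q=Q_\mu$. Up to a constant factor, the embedding is
$$\Phi(\mu)=\big(g,\Psi(h,f)\big). \tag{3}$$
It extends to all measures by continuity, and to the sphere slice by slice.

## 4 Lower bounds

### 4.1 The target space

**Theorem 2.** *Let $d\ge2$, $1\le p<\infty$ and $\varepsilon>0$. Every finite subset of $L^p$ embeds with distortion at most $1+\varepsilon$ in $(\mathcal P(S^{d-1}),SSW_p)$, using only smooth positive densities. Consequently, for $1\le q<\infty$, $SSW_p$ has a bi-Lipschitz embedding in an $L^q$ space if and only if $q=p$, or $p=2$, or $q\le p\le2$.*

Thus $SSW_p$ and $L^p$ have the same finite metric subspaces, up to scaling and a constant depending on $p$.

### 4.2 Cuts

A *labelling rule* assigns to each $\mu$ and $U$ a random variable $X_{\mu,U}$ with law $P^U_\#\mu$. These variables live on one probability space and are jointly measurable in $U$ and the sample point. The rule defines
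$$L_p(\mu,\nu)=\Big(\int\mathbb E\,d_{S^1}(X_{\mu,U},X_{\nu,U})^p\,\mathrm d\sigma(U)\Big)^{1/p}.$$
This covers every deterministic or random choice of a cut for each projected measure. It also covers LCOT and LSSOT with any reference.

**Proposition 4.** *Let $d\ge2$ and $p>1$. For every labelling rule, $L_p/SSW_p$ is unbounded on pairs of measures of the form $\frac12(\delta_x+\delta_{-x})$.*

### 4.3 Real-valued slices

Another way to obtain an $L^p$ representation is to slice onto the line. Given any measurable family of functions $\phi_\theta:S^{d-1}\to\mathbb R$ and any measure $\Pi$ on the parameters, let
$$S_p^p(\mu,\nu)=\int W_p^p\big((\phi_\theta)_\#\mu,(\phi_\theta)_\#\nu\big)\,\mathrm d\Pi(\theta).$$
This includes generalized (Kolouri et al., 2019), parallel (Quellmalz et al., 2024) and stereographic (Tran et al., 2024) slicing.

**Theorem 3.** *Let $p>1$, with $p\le2$ if $d\ge3$, and let $\eta>0$. On empirical measures with at most $n$ points, every such $S_p$ has distortion at least*
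$$c(p,d,\eta)\;n^{\frac{p-1}{p(p+1)}-\eta}$$
*with respect to $SSW_p$, where $c(p,d,\eta)>0$.*

For $p=2$, the bound is $n^{1/6-o(1)}$. The assumption $p>1$ is necessary: by (2), indicators of random arcs reproduce $W_1$ within a factor $2$.

### 4.4 Dependence on the order

The quantile function on the line serves all orders at once, whereas (3) depends on $p$. This cannot be avoided.

**Proposition 5.** *Let $1\le p_0<p<p_1<\infty$, with $p_1\le2$ if $d\ge3$. No map from $\mathcal P(S^{d-1})$ to functions on a fixed measure space is bi-Lipschitz from $SSW_r$ to $L^r$ for all three $r\in\{p_0,p,p_1\}$.*

## 5 Conclusion and discussion

The pairwise shift in SSW can be eliminated, up to a constant factor, for every finite order and in every dimension. For $p>1$, no better choice of cut achieves this. We have not optimized $C_p$, and we do not know whether it can be bounded independently of $p$. Our embedding is infinite-dimensional, and a version with a nearly linear number of features for point clouds would be useful in practice. We also leave open Theorem 3 and Proposition 5 for orders above $2$ when $d\ge3$.

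## References

- A. Andoni, A. Naor, O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 2018.
- D. Bate, A. L. Garcia-Pulido. Bi-Lipschitz embeddings of the space of unordered $m$-tuples with a partial transportation metric. arXiv:2212.01280, 2022.
- Y. Benyamini, J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*. AMS, 2000.
- B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura, B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425, 2025.
- C. Bonet, P. Berg, N. Courty, F. Septier, L. Drumetz, M.-T. Pham. Spherical Sliced-Wasserstein. *ICLR*, 2023.
- C. Cabrelli, U. Molter. The Kantorovich metric for probability measures on the circle. *J. Comput. Appl. Math.*, 1995.
- A. Das, C. Rosendal. A sphere obstruction for the Hilbert shift quotient. arXiv:2610.31468, 2026.
- J. Delon, J. Salomon, A. Sobolevski. Fast transport optimization for Monge costs on the circle. *SIAM J. Appl. Math.*, 2010.
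- R. Díaz Martín et al. LCOT: Linear circular optimal transport. arXiv:2310.06002, 2023.
- A. M. de Sá Gomes, C. S. Rodrigues, L. A. B. San Martin. The Wasserstein space of the circle is not flat. arXiv:2610.00625, 2026.
- T. Hänninen, T. Hytönen. Operator-valued dyadic shifts and the $T(1)$ theorem. *Monatsh. Math.*, 2016.
- S. Kolouri et al. Generalized sliced Wasserstein distances. *NeurIPS*, 2019.
- C. Letrouit, Q. Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.
- X. Liu et al. Linear spherical sliced optimal transport: a fast metric for comparing spherical data. arXiv:2411.06055, 2024.
- A. Naor, G. Schechtman. Metric $X_p$ inequalities. *Forum Math. Pi*, 2016.
- M. Quellmalz, L. Buecher, G. Steidl. Parallelly sliced optimal transport on spheres and on the rotation group. arXiv:2401.16896, 2024.
- T. Robertson, F. T. Wright, R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.
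- B. Rubin. Inversion and characterization of the hemispherical transform. *J. Anal. Math.*, 1999.
- H. Tran et al. Stereographic spherical sliced Wasserstein distances. arXiv:2402.02345, 2024.

## A Proofs

### A.1 Proof of Lemma 1

**(a)** Write $H=H_\lambda$ and $C=C_\lambda$. Up to an affine function, $H$ is $(\lambda-1)t^2/2$ plus a periodic function. So some affine minorant touches it, and $O(\lambda)\ne\mathbb R$. The convex minorant commutes with translations and with the addition of affine functions. Hence $T_\lambda$ commutes with shifts. Since $H(t+1)-H(t)$ is affine with slope $\lambda-1$, it also follows that $H-C$ is periodic and that $T_\lambda Q(t+1)=T_\lambda Q(t)+1$.

On each component of $O(\lambda)$, $C$ is affine. At other points it touches the $C^1$ function $H$ from below, so it is differentiable with $C'=H'$. Thus $T_\lambda Q$ is continuous, equals $Q$ outside $O(\lambda)$ and has slope $\lambda$ inside. In particular it is nondecreasing. It is $\lambda$-Lipschitz because $C'$ is nondecreasing.

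**(b)** Fix $t$. Let $a$ be the largest point $\le t$ outside $\tilde O(\lambda)$, and $b$ the smallest point $\ge t$ outside $O(\lambda)$. If $a=b$, the truncations equal $Q$ and $\tilde Q$ at $t$, and we are done. Otherwise,
$$C'(t)=C'(b)\ge\frac{C(b)-C(a)}{b-a}\ge\frac{H(b)-H(a)}{b-a},$$
and likewise $\tilde C'(t)=\tilde C'(a)\le(\tilde H(b)-\tilde H(a))/(b-a)$. Subtracting gives
$$T_\lambda Q(t)-T_\lambda\tilde Q(t)\le\frac1{b-a}\int_a^b(Q-\tilde Q).$$
We conclude by exchanging $Q$ and $\tilde Q$.

**(c)** The function $C_\lambda+7\lambda t^2/2$ is a convex minorant of $H_{8\lambda}=H_\lambda+7\lambda t^2/2$. This gives the inclusion. It also shows that $G=C_{8\lambda}-C_\lambda-7\lambda t^2/2$ is nonnegative and vanishes outside $O(\lambda)$. With $P=T_\lambda Q$ and $R=T_{8\lambda}Q$, we have $G'=P-R$.

Let $a\notin O(\lambda)$ and $\ell>0$. Since $R(a)=P(a)$ and $G(a+2\ell)\ge G(a)$,
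$$\ell\,(R(a+\ell)-R(a))\le\int_a^{a+2\ell}(R-R(a))\le\int_a^{a+2\ell}(P-P(a))\le2\lambda\ell^2.$$
In the same way, $R(a)-R(a-\ell)\le2\lambda\ell$. But $R$ is nondecreasing and has slope $8\lambda$ on $O(8\lambda)$. Therefore $|I\cap O(8\lambda)|\le|I|/4$ for every interval $I$ with an endpoint outside $O(\lambda)$.

In a component of $O(\lambda)$, the set $\{|u|>z\}$ is a disjoint union of at most two such intervals. Integrating against $pz^{p-1}\mathrm dz$ proves (c). ∎

### A.2 Proof of Proposition 1

Let $e=Q-\tilde Q$, $e_r=Q_r-\tilde Q_r$ and $E_r=O_r\cup\tilde O_r$. The sets $E_r$ decrease and have measure at most $2/\lambda_r$ per period. Outside $E_r$, we have $e_r=e$.

The function $e_r$ is nondecreasing on each component of $O_r$, because $Q_r$ has slope $\lambda_r$ there and $\tilde Q_r$ is $\lambda_r$-Lipschitz. Lemma 1(c) gives
$$\int_{O_{r+1}}|e_r|^p\le\frac14\int_{O_r}|e_r|^p, \tag{4}$$
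and the same holds for the sets $\tilde O_r$.

**First inequality.** By (4) and Lemma 1(b),
$$\int_{O_r}|e_r|^p\le\frac43\int_{O_r\setminus O_{r+1}}(Me)^p.$$
The sets on the right are disjoint. Since $p>1$, the maximal inequality yields $\sum_rA_r^p\le\frac83\|Me\|_p^p\lesssim\|e\|_p^p$. Next, $y_r-\tilde y_r=e_{r+1}-e_r$ vanishes outside $E_r$, so
$$B_r\le A_r+A_{r+1}+\|e\mathbb 1_{E_r\setminus E_{r+1}}\|_p,$$
and $\sum_rB_r^p\lesssim\|e\|_p^p$. Finally, $|\gamma-\tilde\gamma|=|e_0|\le\|Me\|_p$.

**Second inequality.** Adding the two versions of (4) gives $\|e_r\mathbb 1_{E_{r+1}}\|_p^p\le A_r^p/2$. Hence
$$A_{r+1}\le2^{-1/p}A_r+B_r,\qquad A_0\le|\gamma-\tilde\gamma|,$$
so that $\sum_rA_r^p\lesssim|\gamma-\tilde\gamma|^p+\sum_rB_r^p$. Moreover, $e=e_0$ outside $E_0$ and $e=e_{r+1}$ on $E_r\setminus E_{r+1}$. Thus $\|e\|_p^p\le|\gamma-\tilde\gamma|^p+\sum_r(A_r+B_r)^p$. ∎

### A.3 Proof of Proposition 2

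The function $y_r$ is $8\lambda_r$-Lipschitz and vanishes outside $O_r$. Two elements of $\mathcal Q$ which agree at a point differ by at most $1$. Hence $|y_r|\le1$, $h\le1$ and $|Q-Q_0|\le1$.

Extend the definitions of $f$ and $g$ to $\xi\in\mathbb R$, so that $g$ and $f-\tilde f$ are periodic. For $t\in O_r$, we have $f(r,Q_r(t))=t$, and the substitution $\xi=Q_r(t)$ gives $\mathrm dm=\lambda_r^p\,\mathrm dt$. Thus $\|h\|_p^p=1+\sum_r\|y_r\|_p^p$. This is $\lesssim1$ by Proposition 1 applied to $Q$ and $Q_0$, since $T_\lambda Q_0=Q_0$ for all $\lambda$.

Let $\delta=|g-\tilde g|+\min(h,|f-\tilde f|)$. Exchanging $Q$ and $\tilde Q$ changes $\delta$ by a factor at most $2$. Let $D_r$ be its $L^p(m)$ norm on level $r\ge0$, and write $\lambda=\lambda_r$. We claim that
$$B_r\lesssim D_r\lesssim A_r+B_r. \tag{5}$$

For the left inequality, by symmetry it suffices to consider $t$ with $y_r(t)\ne0$ and $|y_r(t)|\ge|\tilde y_r(t)|$. At $\xi=Q_r(t)$,
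$$\lambda^{-1}|y_r(t)-\tilde y_r(t)|\le\min\big(2h,\ |g-\tilde g|+8|f-\tilde f|\big)\le8\delta.$$
We integrate the $p$-th power using the substitution.

For the right inequality, it suffices to consider $\xi$ with $h>0$ and $h\ge\tilde h$. Put $t=f(r,\xi)\in O_r$ and
$$\varepsilon=\lambda^{-1}\big(|e_r(t)|+|y_r(t)-\tilde y_r(t)|\big).$$
If $\varepsilon\ge h/16$, then $\delta\le3h\le48\varepsilon$. Otherwise $|\tilde y_r(t)|>\lambda h/2$, so $[t-h/16,t+h/16]\subset\tilde O_r$. As $\tilde Q_r$ has slope $\lambda$ there, $\tilde f(r,\xi)=t+e_r(t)/\lambda$. This gives $|f-\tilde f|\le\varepsilon$ and $|g-\tilde g|\le9\varepsilon$. In both cases $\delta\le48\varepsilon$, and the substitution proves (5).

On level $-1$, $\delta=\min(1,|\gamma-\tilde\gamma|)$. By (5) and Proposition 1, $\|\delta\|_p\lesssim\|Q-\tilde Q\|_p$, and the reverse inequality holds if $|\gamma-\tilde\gamma|\le1$. If $|\gamma-\tilde\gamma|>1$, then $\|\delta\|_p\ge1$. In all cases, $\|\delta\|_p\le2\|h\|_p+\|\tilde h\|_p\lesssim1$. ∎

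### A.4 Proof of Proposition 3

**Preliminary estimates.** By scaling,
$$\|\kappa(a,t)\|_p\asymp a,\qquad\|\kappa(a,t)-\kappa(a',t)\|_p\lesssim|a-a'|,\qquad\|\kappa(a,t)-\kappa(a,t')\|_p\asymp\min(a,|t-t'|). \tag{6}$$

Let $h\in L^p(m)$ be any function with values in $[0,1]$ which equals $1$ on level $-1$. Then $V\ge1$ and $w\le1$. Also $V(\omega)^p\ge m\{h\ge h(\omega)\}$. Since these sets are nested, $m\{h>0,\,V^p\le T\}\le T$ for all $T>0$.

Fix $\omega$ with $h(\omega)>0$ and let $T=V(\omega)^p$. Splitting according to $V^p\le T$ or $2^jT<V^p\le2^{j+1}T$, we get
$$\int w(\omega,\omega')^p\,\mathrm dm(\omega')\le1+\sum_{j\ge0}2^{j+1}T\frac{T}{(2^jT)^2}=5. \tag{7}$$
In particular, $\Psi(h,f)\in L^p$.

**Proof of (a).** Let $v=\tilde h-h$ and $h_\theta=h+\theta v$. The set $\{h_\theta>0\}$ is the same for all $\theta\in(0,1)$, and we work on it. For fixed $\omega,\omega'$, the function $\theta\mapsto\Psi(h_\theta,\tilde f)(\omega,\omega')\in L^p(\mathbb R)$ is locally Lipschitz on $(0,1)$. It is continuous on $[0,1]$, by (6) and $w\le1$. We write $|\partial_\theta\cdot|$ for the upper limit of the norms of difference quotients.

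Fix $\theta\in(0,1)$. Let $\rho=h_\theta^p\,m$ and $z=|v|/h_\theta$. Let $\mathcal Az(\omega)$ be the $\rho$-average of $z$ over $\{h_\theta\le h_\theta(\omega)\}$, taken to be $0$ if this set is $\rho$-null. The operator $\mathcal A$ is bounded on $L^\infty(\rho)$. It is of weak type $(1,1)$ because the averaging sets are nested. Marcinkiewicz interpolation gives Hardy's inequality
$$\|\mathcal Az\|_{L^p(\rho)}\lesssim\|z\|_{L^p(\rho)}=\|v\|_p. \tag{8}$$

For fixed $s$, dominated convergence gives
$$|\partial_\theta\log N(s)|\le\frac{\int_{\{h_\theta\le s\}}h_\theta^{p-1}|v|\,\mathrm dm}{\int\min(h_\theta,s)^p\,\mathrm dm},$$
and the denominator is at least $\rho\{h_\theta\le s\}$. Moreover, $N(s)$ is nonincreasing and $sN(s)$ is nondecreasing, so $\log N$ is $1$-Lipschitz in $\log s$. It follows that $|\partial_\theta\log V|\le z+\mathcal Az$.

Put $Z=h_\theta(z+\mathcal Az)$, so that $Z\ge|v|$. Since $\log w$ is $2$-Lipschitz in each of $\log V(\omega)$ and $\log V(\omega')$, (6) gives
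$$|\partial_\theta\Psi(h_\theta,\tilde f)(\omega,\omega')|\lesssim w(\omega,\omega')\,\big(Z(\omega)+Z(\omega')\big).$$
By (7) and (8), the right side has $L^p(m\otimes m)$ norm $\lesssim\|v\|_p$. Integrating in $\theta$ with Minkowski's inequality proves (a).

**Comparison with the rank.** Let $h$ be the height of $Q$, and let $\chi(s)=\int\min(h,s)^p\,\mathrm dm=s^pN(s)^p$. Proposition 2 with $\tilde Q=\tau_sQ$ gives $\chi(s)\asymp\|\tau_sQ-Q\|_p^p$ for $0<s\le1$. The increments of $Q$ are nonnegative, so
$$\|\tau_{Ks}Q-Q\|_p^p\ge K\|\tau_sQ-Q\|_p^p$$
for every integer $K\ge1$. We can thus choose $K=K(p)$ such that, whenever $Ks\le1$,
$$2\chi(s)\le\chi(Ks)\le\chi(s)+(Ks)^p\,m\{h>s\}.$$
If $Ks>1$, then $N(s)\le K\|h\|_p\lesssim1$. Therefore
$$m\{h\ge s\}\le N(s)^p\lesssim1+m\{h>s\}\qquad(0<s\le1). \tag{9}$$

**Proof of (b).** Let $\Delta=f-\tilde f$. By (6), $\|\Psi(h,f)-\Psi(h,\tilde f)\|_p^p$ is comparable to
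$$\mathcal E=\iint w(\omega,\omega')^p\min\big(h(\omega),h(\omega'),|\Delta(\omega)-\Delta(\omega')|\big)^p\,\mathrm dm\,\mathrm dm.$$
For any $c$, this minimum is at most the sum of the values of $\min(h,|\Delta-c|)$ at $\omega$ and $\omega'$. With (7), this proves the upper bound.

For the lower bound, we sort $\Omega$ by height. The measure $m$ is infinite and has no atoms, and $h\in L^p(m)$. So there are disjoint sets $S_0,S_1,\dots$ covering $\{h>0\}$, with $S_0$ equal to level $-1$, and numbers $1=\eta_0\ge\eta_1\ge\dots\ge0$, such that
$$m(S_k)=2^k,\qquad h\ge\eta_k\text{ on }S_k,\qquad h\le\eta_k\text{ outside }S_0\cup\dots\cup S_k.$$
By (9), $V^p\asymp2^k$ on $S_k\cap\{h>0\}$. Hence $w^p\asymp2^{-k}$ on $S_k\times(S_k\cup S_{k+1})$ wherever both heights are positive. Let $\mathcal E_k$ be the contribution of this product set to $\mathcal E$, so that $\sum_k\mathcal E_k\le\mathcal E$.

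If $\eta_k>0$, averaging over $S_k$ provides a point $\omega_k\in S_k$ such that $c_k=\Delta(\omega_k)$ satisfies
$$\int_{S_k}\min(\eta_k,|\Delta-c_k|)^p\,\mathrm dm+\int_{S_{k+1}}\min(h,|\Delta-c_k|)^p\,\mathrm dm\lesssim\mathcal E_k. \tag{10}$$
If also $\eta_{k+1}>0$, the triangle inequality on $S_{k+1}$ gives
$$2^k\min(\eta_{k+1},|c_k-c_{k+1}|)^p\lesssim\mathcal E_k+\mathcal E_{k+1}. \tag{11}$$

Call $k$ a *break* if $\eta_{k+1}=0$ or $|c_k-c_{k+1}|>\eta_{k+1}$. Let $J$ be such that no $k<J$ is a break. For $k\le J$,
$$2^{k/p}|c_k-c_J|\le\sum_{i=k}^{J-1}2^{-(i-k)/p}\,2^{i/p}|c_i-c_{i+1}|.$$
Young's inequality and (11) give $\sum_{k\le J}2^k|c_k-c_J|^p\lesssim\mathcal E$. We combine this with (10), using its first term for $S_0$ and its second term for $S_1,\dots,S_{J+1}$:
$$\int\min(h,|\Delta-c_J|)^p\,\mathrm dm\lesssim\mathcal E+\sum_{k\ge J+2}\int_{S_k}h^p\,\mathrm dm.$$

If there is no break, the last sum tends to $0$ as $J\to\infty$. Otherwise, let $J$ be the first break. If $\eta_{J+1}=0$, the sum vanishes. If not, it is at most $\chi(\eta_{J+1})\lesssim2^J\eta_{J+1}^p\lesssim\mathcal E$, by (9) and (11). ∎

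### A.5 Proof of Theorem 1

We start with the circle. For $p=1$, (2) shows that $\mu\mapsto F_\mu-\int_0^1F_\mu$ has distortion at most $2$.

Let $p>1$, and let $\mu,\nu$ have full support, so that $Q=Q_\mu$ and $\tilde Q=Q_\nu$ are continuous. Note that $|h-\tilde h|\le|g-\tilde g|$. By Propositions 3(a), 3(b) and 2, in this order,
$$\begin{aligned}\|\Phi(\mu)-\Phi(\nu)\|_p&\asymp\|g-\tilde g\|_p+\|\Psi(h,f)-\Psi(h,\tilde f)\|_p\\&\asymp\|g-\tilde g\|_p+\inf_s\|\min(h,|f-\tilde f+s|)\|_p\\&\asymp\inf_s\min(1,\|Q-\tau_s\tilde Q\|_p).\end{aligned}$$
By (1), the last quantity is $W_p(\mu,\nu)$. Measures with full support are dense and $L^p$ is complete, so $\Phi$ extends to $\mathcal P(S^1)$ with the same bounds.

On $S^{d-1}$, send $\mu$ to the bounded measurable function $U\mapsto\Phi(P^U_\#\mu)$. It lies in $L^p(\sigma;L^p)$, which is an $L^p$ space. Integrating the $p$-th powers of the bounds in $U$ leaves the constants unchanged. ∎

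### A.6 Proof of Theorem 2

Let $\upsilon$ be the uniform probability on $S^{d-1}$, and let $\mathcal Hu(x)=\int u(y)\mathbb 1_{\{\langle x,y\rangle>0\}}\,\mathrm d\upsilon(y)$. Take an odd polynomial $u$ with $|u|\le\varepsilon\le1/2$ on the sphere, and let $\mu_u=(1+u)\upsilon$.

The measure $P^U_\#\mu_u$ has a density $1+u_U$, with $|u_U|\le\varepsilon$ and $u_U(t+\frac12)=-u_U(t)$. A primitive of $u_U$ is
$$G(t)=-\tfrac12\int_t^{t+1/2}u_U=-\tfrac12\mathcal Hu(Uz_t),$$
where $z_t$ is the unit vector with angle $2\pi(t+\frac14)$. The function $F(t)=t+G(t)$ has slopes in $[1-\varepsilon,1+\varepsilon]$, and its inverse is a shifted quantile function.

For a second polynomial $\tilde u$, substituting $t=F(x)$ in (1) gives
$$W_p(P^U_\#\mu_u,P^U_\#\mu_{\tilde u})=(1+O(\varepsilon))\inf_s\|\tilde G-G-s\|_p.$$
The function $\tilde G-G$ changes sign under translation by $\frac12$. So the norm is even and convex in $s$, and is minimal at $0$. Since $Uz_t$ is uniform on the sphere,
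$$SSW_p(\mu_u,\mu_{\tilde u})=\big(\tfrac12+O(\varepsilon)\big)\,\|\mathcal H(u-\tilde u)\|_{L^p(\upsilon)}.$$

The operator $\mathcal H$ acts by a nonzero scalar on the spherical harmonics of each odd degree (Rubin, 1999; for $d=2$ this is a direct computation). It therefore maps the odd polynomials onto themselves. These are dense in the odd part of $L^p(\upsilon)$, which is isometric to $L^p[0,1]$. Given a finite subset of $L^p$, we approximate it by odd polynomials, apply $\mathcal H^{-1}$ and multiply by a small constant. This proves the first claim.

We now use a classical fact. For $1\le p,q<\infty$, $L^p[0,1]$ has a bi-Lipschitz embedding in an $L^q$ space if and only if $q=p$, $p=2$ or $q\le p\le2$ (see Benyamini & Lindenstrauss, 2000; Naor & Schechtman, 2016). The target in Theorem 1 is separable, so these conditions are sufficient. Conversely, if $SSW_p$ embeds in $L^q$, then all finite subsets of $L^p$ do, with bounded distortion. Ultraproducts of $L^q$ spaces are $L^q$ spaces, so $L^p[0,1]$ embeds in one. ∎

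### A.7 Proof of Proposition 4

For $0\le j\le n$, let $x_j=(\cos\frac{\pi j}n,\sin\frac{\pi j}n,0,\dots,0)$ and $\mu_j=\frac12(\delta_{x_j}+\delta_{-x_j})$. For almost every $U$, the upper $2\times2$ block of $U$ is invertible. The points $P^U(x_j)$ then move monotonically along half of $S^1$, with steps $a_j$ satisfying $\sum_ja_j=\frac12$ and $\max_ja_j\to0$.

Almost surely, $X_{\mu_j,U}=\pm P^U(x_j)$. Since $\mu_n=\mu_0$ and $x_n=-x_0$, the sign changes at some step $j$, where the variable moves by $\frac12-a_j$. By dominated convergence,
$$\sum_jL_p(\mu_j,\mu_{j+1})^p\ge\int\big(\tfrac12-\max_ja_j\big)^p\mathrm d\sigma\to2^{-p},$$
whereas $\sum_jSSW_p^p(\mu_j,\mu_{j+1})\le\frac12\int\max_ja_j^{p-1}\,\mathrm d\sigma\to0$. ∎

### A.8 Proof of Theorem 3

From now on, constants may also depend on $d$ and on $\eta$, which we may take in $(0,1)$.

**Reduction to a great circle.** Identify $S^1$ with the great circle in the first two coordinates. Let $\mu,\nu$ be supported on a common subset of it whose points are at least $1/(2n)$ apart. If $d=2$ or $1\le p\le2$, then
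$$W_p^p(\mu,\nu)\lesssim SSW_p^p(\mu,\nu)\lesssim n^\eta\,W_p^p(\mu,\nu). \tag{12}$$

For $d=2$ there is nothing to prove. Let $d\ge3$. With positive probability, the upper block of $U$ has condition number at most $2$. Then $P^U$ is a homeomorphism on the circle with a $2$-Lipschitz inverse, which gives the left inequality.

For the right one, we use $\|P^U(x)-P^U(y)\|_2\le2\|x-y\|_2/\|U^Tx\|_2$. The variable $\|U^Tx\|_2^2$ has law $\mathrm{Beta}(1,\frac{d-2}2)$, so $\|U^Tx\|_2^{-(p-\eta)}$ is integrable. As distances on $S^1$ are at most $1$,
$$\int d_{S^1}(P^U(x),P^U(y))^p\,\mathrm d\sigma\lesssim d_{S^1}(x,y)^{p-\eta}\lesssim n^\eta d_{S^1}(x,y)^p$$
for $x,y$ in the subset. We conclude by integrating against an optimal plan.

**The example.** Suppose that the distortion is at most $K<\infty$, and scale $\Pi$ so that $SSW_p/K\le S_p\le SSW_p$. We may assume that $n$ is a large multiple of $8$. Then $k=\lceil n^{2/(p+1)}\rceil$ satisfies $2\le k\le n/8$.

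Consider the cycle with vertices $x_i=i/n$, where edge $i$ joins $x_i$ to $x_{i+1}$. Draw $\alpha$ and $\beta-n/2$ independently and uniformly from $\{1,\dots,n/8\}$. Delete the two sets of edges
$$A=\{\alpha,\dots,\alpha+k-1\},\qquad B=\{\beta,\dots,\beta+k-1\},$$
together with their interior vertices. Two paths remain, at distance $k/n$ from each other. Let $\rho$ be the counting measure on their vertices, let $n'=n-2k+3$, and set
$$\mu=(\rho+\delta_{x_\alpha})/n',\qquad\nu=(\rho+\delta_{x_{\alpha+k}})/n'.$$
A mass $1/n'$ must pass from one path to the other, so
$$n'W_p^p(\mu,\nu)\ge(k/n)^p. \tag{13}$$

**The cost in one slice.** Fix a real function $\phi$. Let $J_i$ be the closed interval between $\phi(x_i)$ and $\phi(x_{i+1})$, and let $a_i=|J_i|$. The values of $\phi$ at the remaining vertices divide the interval between $\phi(x_\alpha)$ and $\phi(x_{\alpha+k})$ into open intervals $I$. Moving one point across each of them gives
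$$n'W_p^p(\phi_\#\mu,\phi_\#\nu)\le\sum_I|I|^p.$$

If $I$ meets $J_i$ for a remaining edge $i$, then $I\subset J_i$. Such intervals contribute at most $\sum_ia_i^p$. Any other $I$ separates the images of the two paths. There is at most one such interval. Call it $I_*$, with $I_*=\emptyset$ if there is none. It is covered by the $J_i$ with $i\in A$, so
$$|I_*|^p\le k^{p-1}\sum_{i\in A}a_i^{p-1}|J_i\cap I_*|.$$

For $y\in\mathbb R$, let $j(y)$ be the first $j\in(n/2,n]$ with $y\in J_j$, if there is one. It does not depend on $\alpha$ or $\beta$. If $y\in I_*$, then an edge of $B$ crosses the level $y$ and no remaining edge does, so $j(y)\in B$. By independence,
$$\mathbb P(i\in A,\ y\in I_*)\le(8k/n)^2.$$
Integrating over $y\in J_i$ gives $\mathbb E|I_*|^p\lesssim k^{p+1}n^{-2}\sum_ia_i^p\lesssim\sum_ia_i^p$.

**Conclusion.** We integrate over the slices and apply (12) to Dirac masses:
$$n'\,\mathbb E\,S_p^p(\mu,\nu)\lesssim\sum_iS_p^p(\delta_{x_i},\delta_{x_{i+1}})\lesssim n^{1-p+\eta}.$$
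By (12) and (13), the left side is $\gtrsim K^{-p}(k/n)^p$. Hence $K^p\gtrsim k^pn^{-1-\eta}\ge n^{\frac{p-1}{p+1}-\eta}$. ∎

### A.9 Proof of Proposition 5

Let $n$ be large, so that $\ell=n^{1/p-1}\le\frac12$. On a great circle, let $x_i=i(1-\ell)/n$ for $0\le i\le n$. These points divide the circle into $n$ short arcs and a gap of length $\ell$. With $\rho=\sum_i\delta_{x_i}$, set
$$\mu=\frac{\rho+\delta_{x_0}}{n+2},\qquad\nu=\frac{\rho+\delta_{x_n}}{n+2}.$$
Moving one point across the gap gives $W_{p_0}(\mu,\nu)\le n^{-1-(1/p_0-1/p)}$. Moving one point across each short arc gives $W_{p_1}(\mu,\nu)\le1/n$.

Some optimal plan for $W_p$ is a matching, and it contains a chain of moves from $x_0$ to $x_n$. The corresponding geodesics cover either the gap or all the short arcs. Since $t\mapsto t^p$ is superadditive,
$$(n+2)\,W_p^p(\mu,\nu)\ge\min\big(\ell^p,\,n(2n)^{-p}\big),$$
so $W_p(\mu,\nu)\gtrsim1/n$.

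Write $1/p=(1-\theta)/p_0+\theta/p_1$ with $\theta\in(0,1)$. If one map served all three orders, Hölder's inequality would give $SSW_p\le C\,SSW_{p_0}^{1-\theta}SSW_{p_1}^{\theta}$ for some constant $C$. By (12), we would have
$$n^{-1}\le C'n^{-1+\eta-(1-\theta)(1/p_0-1/p)},$$
with $C'$ independent of $n$. This fails for small $\eta$ and large $n$. ∎
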